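# A Classification of Set Intersection and Existence Theorems for Closed Classes of Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A theorem of Frank-Wolfe type states that, for cost and constraint functions of a given kind, a finite optimal value is always attained. We find all such theorems in which these functions range over *closed classes*. These are convex cones of real-valued continuous functions on $\Re^n$ that contain the affine functions and are preserved by affine changes of variables and by locally uniform limits. For $n\ge3$ and an unrestricted number of inequality constraints, there are exactly three cases, given by inequalities on finite differences of orders two, three, and four. If abstract constraint sets of the type used by Bertsekas and Tseng are allowed, the cases become those of concave, bidirectionally flat, and quadratic functions, so their theory is complete for closed classes. We also determine the closed classes for which nested level sets always intersect, linear images of feasible sets are closed, and there is no duality gap. Without closure under limits, no countable classification exists.

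## 1. INTRODUCTION

This paper is about the problem

$$\text{minimize } f(x)\qquad\text{subject to } g_j(x)\le0,\quad j=1,\dots,r, \tag{1.1}$$

where $f$ and the $g_j$ are real-valued functions on $\Re^n$. We ask which assumptions on these functions guarantee an optimal solution whenever the optimal value is finite. Several assumptions, with little apparent connection, are known to suffice:

(a) All the functions are concave. For affine constraints this goes back to Hirsch and Hoffman [HiH61]. The general case rests on the retractiveness of concave level sets, observed by Bertsekas and Tseng [BeT04].

(b) All the functions are convex polynomials (Belousov; see [BeK02]), or are of the type used in $l_p$ programming (Terlaky [Ter85]), or, more generally, are convex and bidirectionally flat [BeT04].

(c) The constraints are affine, and the cost is quadratic (Frank and Wolfe [FrW56]) or cubic (Andronov, Belousov, and Shironin [ABS82]; see also Klatte [Kla19]).

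Bertsekas and Tseng treated (a), (b), and the quadratic case of (c) through a single principle on intersections of nested closed sets. Their conditions are only sufficient, and one may wonder whether further theorems of this kind remain to be found. We answer this question for assumptions that define a *closed class*: a convex cone of continuous functions that contains the affine functions and is preserved by affine changes of variables and by locally uniform limits. No smoothness, convexity, or algebraic structure is presupposed.

Write $\Delta_hf(x)=f(x+h)-f(x)$, and let $\Delta_h^k$ be the $k$th iterate of $\Delta_h$. Let $\mathcal F$ and $\mathcal G$ be closed classes on $\Re^n$, with $n\ge3$. Our main result (Prop. 4.3) is that every problem (1.1) with $f\in\mathcal F$, $g_j\in\mathcal G$, and finite optimal value has an optimal solution *if and only if* one of the following holds:

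**(I)** $\Delta_h^2f(x)\le0$ for all $f\in\mathcal F\cup\mathcal G$ and all $x,h$.

**(II)** There is an $M>0$ such that $\Delta_h^3f(x)\le M\Delta_h^2f(x)$ for all $f\in\mathcal F\cup\mathcal G$ and all $x,h$.

**(III)** All members of $\mathcal G$ are affine, and $\Delta_h^4f(x)\le0$ for all $f\in\mathcal F$ and all $x,h$.

Condition (I) is concavity. Condition (II) turns out to be equivalent, for closed classes, to convexity together with bidirectional flatness. Condition (III) covers cubic costs and many nonpolynomial ones. Every pair of closed classes outside these three cases contains one of a few test problems, in at most three variables, that have no solution.

The converse results that we know of fix the type of cost and characterize the feasible sets; see Martínez-Legaz, Noll, and Sosa [MNS19] and, for integer variables, Del Pia and Sommerfeld [DeS26]. For general cost functions on polyhedra, Perold [Per80] gave sufficient conditions. Here the classes of functions are themselves the unknowns. Our necessity proofs adapt two devices from other fields. One is the smoothing and differentiation argument used for linear spans of ridge functions by Leshno, Lin, Pinkus, and Schocken [LLPS93]. The other is rescaling at a carefully selected point, as in Zalcman [Zal75] and in Poláčik, Quittner, and Souplet [PQS07].

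The classification has definite limits. It does not apply to extended real-valued functions, or to assumptions that are lost under sums or limits, such as quasiconvexity or coercivity. Example 4.2 shows that closure under limits cannot be dropped. We also do not classify problems restricted to a single nonlinear constraint. That case is different: a quadratic cost may then be combined with a convex quadratic constraint (Luo and Zhang [LuZ99]), or even with a convex polynomial one (Lee, Li, and Pham [LLP26]). We show only that the costs in those two theorems cannot be extended to a larger closed class.

Section 2 develops the structure of closed classes. Section 3 classifies the set intersection theorems, with applications to closedness and duality. Section 4 classifies the existence theorems.

We use the Euclidean norm. "Quadratic" and "cubic" mean polynomial of degree at most two and at most three, respectively. Limits of functions are uniform on bounded sets unless otherwise stated. Results of [BeT04] are numbered as in the 2004 report.

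## 2. CLOSED CLASSES

**Definition 2.1:** A set $\mathcal F$ of continuous functions $f:\Re^n\mapsto\Re$ is a *closed class* if:

(1) It contains the affine functions, and is closed under sums and nonnegative multiples.

(2) With $f$, it contains $x\mapsto f(Ax+b)$ for every invertible matrix $A$ and every vector $b$.

(3) It contains the limits of its convergent sequences.

We call $\mathcal F$ *affine*, *convex*, or *concave* if all its members are.

By (3), property (2) extends to singular $A$. By the separation theorem, the closed classes are exactly the sets defined by families of inequalities

$$\int f(Ax+b)\,d\nu(x)\ge0,\qquad\forall\ A,\ b,$$

where each $\nu$ is a compactly supported signed measure that annihilates the affine functions. Thus the definition covers every assumption that can be expressed by affinely invariant linear inequalities, as convexity is expressed by Jensen's inequality.

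Let $\mathcal F^1$ be the set of functions $\phi:\Re\mapsto\Re$ such that $x\mapsto\phi(x_1)$ belongs to $\mathcal F$. This is a closed class on $\Re$, and it contains $t\mapsto f(x+th)$ for all $f\in\mathcal F$ and all $x,h$. Conversely, $\phi(\ell(\cdot))\in\mathcal F$ whenever $\phi\in\mathcal F^1$ and $\ell$ is affine.

The next proposition shows that a single finite difference of a single member forces a monomial into the class.

**Proposition 2.1:** Let $k\ge2$, and let $\mathcal F$ be a closed class that contains all polynomials of degree less than $k$. If $\sigma\Delta_h^kf(x)>0$ for some $f\in\mathcal F$, some $x,h$, and some $\sigma\in\{-1,1\}$, then $\sigma t^k\in\mathcal F^1$.

**Proof:** Convolve $t\mapsto f(x+th)$ with a smooth probability density supported near $0$. The result $\phi$ is a limit of Riemann sums, so $\phi\in\mathcal F^1$. If the support is small enough, then $\sigma\Delta_1^k\phi(0)>0$. By the mean value theorem for differences, $\sigma\phi^{(k)}(c)>0$ for some $c$. The functions

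$$t\mapsto\epsilon^{-k}\Big(\phi(c+\epsilon t)-\sum_{i=0}^{k-1}\frac{\phi^{(i)}(c)}{i!}(\epsilon t)^i\Big),\qquad\epsilon>0,$$

belong to $\mathcal F^1$, and converge to $\phi^{(k)}(c)t^k/k!$ as $\epsilon\downarrow0$. **Q.E.D.**

**Proposition 2.2:** Let $\mathcal F$ be a closed class.

(a) If $\mathcal F$ is not concave, then $t^2\in\mathcal F^1$. If it is not convex, then $-t^2\in\mathcal F^1$. If it is neither concave nor convex, it contains all quadratics.

(b) If $\mathcal F$ contains all quadratics and some other function, it contains all cubics.

(c) If $\mathcal F$ contains all quadratics and a function with a positive fourth difference, then it contains all cubics, and $t^4\in\mathcal F^1$.

**Proof:** The $k$th powers of affine functions span the polynomials of degree at most $k$. Hence $\mathcal F$ contains all of these polynomials if $t^k$ and $-t^k$ belong to $\mathcal F^1$.

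(a) A continuous function is concave (convex) if and only if its second differences are nonpositive (nonnegative). Apply Prop. 2.1 with $k=2$.

(b) A continuous function whose third differences all vanish is quadratic, because its smooth convolutions have zero third derivative. So some member has a nonzero third difference. Proposition 2.1 gives one of $\pm t^3$, and the substitution $t\mapsto-t$ gives the other.

(c) Use (b), and then Prop. 2.1 with $k=4$. **Q.E.D.**

### Balanced Classes

Among the convex classes, the decisive property is the following.

**Definition 2.2:** Let $M>0$. A continuous function $f:\Re^n\mapsto\Re$ is *$M$-balanced* if

$$\Delta_h^3f(x)\le M\Delta_h^2f(x),\qquad\forall\ x,h.$$

A closed class is *balanced* if its members are $M$-balanced with a common $M$.

Applying the definition at $(x,h)$ and at $(x+3h,-h)$, we obtain

$$\Delta_h^2f(x+h)\le(1+M)\Delta_h^2f(x),\qquad\Delta_h^2f(x)\le(1+M)\Delta_h^2f(x+h). \tag{2.1}$$

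These inequalities imply $\Delta_h^2f(x)\le(1+M)^2\Delta_h^2f(x)$, so $f$ is convex. They also show that if $f$ is affine on a nondegenerate segment, then it is affine on the line through that segment. For each $M$, the $M$-balanced functions form a closed class. Condition (2.1) is a finite difference form of the quasisymmetry condition of Beurling and Ahlfors [BeA56], applied to the derivatives of $f$ along lines.

Recall that for a real-valued convex function $f$, the limit

$$f^\infty(d)=\lim_{\alpha\to\infty}\frac{f(x+\alpha d)-f(x)}{\alpha}$$

does not depend on $x$. The directions of recession of $f$, and of each of its nonempty level sets, are those with $f^\infty(d)\le0$ ([Roc70], Section 8). As in [BeT04], $f$ is *bidirectionally flat* if $f^\infty(d)=0$ implies that $f$ is constant on every line parallel to $d$. Along a direction of recession, such a function is either constant on all lines or tends to $-\infty$ from every starting point.

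The next proposition shows that in a closed class this qualitative property always holds in a uniform, quantitative form.

**Proposition 2.3:** For a convex closed class $\mathcal F$, the following are equivalent:

(i) $\mathcal F$ is balanced.

(ii) All members of $\mathcal F$ are bidirectionally flat.

(iii) There is no $\psi\in\mathcal F^1$ such that $\psi(t)>0$ for all $t$ and $\inf_t\psi(t)=0$.

**Proof:** (i)⇒(ii). Let $f\in\mathcal F$ and $f^\infty(d)=0$, and put $\phi(t)=f(x+td)$. Then $\phi$ is nonincreasing, and $\phi(s)=o(s)$ as $s\to\infty$. By (2.1),

$$\phi(-s)-2\phi(0)+\phi(s)\le(1+M)\big(\phi(0)-2\phi(s)+\phi(2s)\big)=o(s).$$

So the convex function $\phi$ has asymptotic slope zero in both directions, and is constant.

(ii)⇒(iii). A convex function $\psi$ as in (iii) is monotone and nonconstant, and has asymptotic slope zero in one direction. Hence $\psi(x_1)$ is not bidirectionally flat.

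(iii)⇒(i). Assume that $\mathcal F$ is not balanced. We will construct $\psi$ as a limit of rescaled members. The difficulty is to choose the rescaling so that the limit is finite.

Fix an integer $k\ge1$. Some member of $\mathcal F$ is not $2^k$-balanced, so some $\phi\in\mathcal F^1$ satisfies

$$\Delta_1^2\phi(1)>(1+2^k)\Delta_1^2\phi(0).$$

Subtract an affine function so that $\phi(0)=\phi(1)=0$. Then $\phi$ is nonnegative and nondecreasing on $[1,\infty)$, and $\phi(3)>2^k\phi(2)$. After adding a small positive constant and normalizing, we may assume that $\phi$ is nonnegative and nondecreasing on $[1,\infty)$, with

$$\phi(2)=1,\qquad\phi(3)>2^k.$$

By convexity, $\phi(t)\to\infty$ as $t\to\infty$. For $j\ge0$, let $a_j$ be the least $t\ge2$ with $\phi(t)=2^j$, and let $r_j=a_{j+1}-a_j>0$. We have $a_0=2$ and $a_k<3$, and $a_j\to\infty$ because $\phi$ is bounded on bounded sets. The slopes $2^j/r_j$ are nondecreasing, so $r_{j+1}\le2r_j$.

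We claim that some index $j$ satisfies

$$r_j<1/k,\qquad r_{j+i}\ge r_j/2,\quad i=1,\dots,k. \tag{2.2}$$

Since $a_k-a_0<1$, there is a $j_0$ with $r_{j_0}<1/k$. If the claim were false, we could continue with indices $j_0<j_1<\cdots$ such that $j_{m+1}\le j_m+k$ and $r_{j_{m+1}}<r_{j_m}/2$. Then

$$a_{j_{m+1}}-a_{j_m}\le(1+2+\cdots+2^{k-1})\,r_{j_m}\le2^{k-m}r_{j_0}.$$

Summing over $m$ shows that $\{a_j\}$ is bounded, a contradiction.

With $j$ as in (2.2), define $\psi_k\in\mathcal F^1$ by

$$\psi_k(t)=2^{-j}\phi(a_j+r_jt).$$

We have $\psi_k(0)=1$ and $\psi_k(1)=2$. Since $a_j-kr_j\ge1$, the function $\psi_k$ is nonnegative and nondecreasing on $[-k,\infty)$. For $i=1,\dots,k$, Eq. (2.2) gives $a_j+ir_j/2\le a_{j+i}$, so $\psi_k(i/2)\le2^i$.

The sequence $\{\psi_k\}$ of convex functions is therefore pointwise bounded, and has a convergent subsequence ([Roc70], Th. 10.9). Subtracting from the limit its infimum, we obtain a nondecreasing $\chi\in\mathcal F^1$ with $\inf\chi=0$ and $\chi(1)>0$. Finally, let

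$$\psi(t)=\sum_{i=1}^\infty2^{-i}\,\frac{\chi(t+i)}{\chi(2i)}.$$

The $i$th term is at most $2^{-i}$ when $t\le i$, so the series converges uniformly on every interval $(-\infty,T]$. Hence $\psi\in\mathcal F^1$, and $\psi(t)\to0$ as $t\to-\infty$. Also $\psi(t)>0$ for all $t$, since $\chi(t+i)>0$ for large $i$. This contradicts (iii). **Q.E.D.**

**Example 2.1 (Convex Polynomials and $l_p$ Functions)**

The convex polynomials of degree at most $D$, where $D\ge1$, form a closed class that satisfies (iii). Hence they are $M$-balanced with an $M$ that depends only on $D$.

For $\phi(t)=|t|^p$ with $p>1$, the ratio $\Delta_1^2\phi(a+1)/\Delta_1^2\phi(a)$ is continuous in $a$ and tends to $1$ as $|a|\to\infty$. By homogeneity, $\phi$ is $M$-balanced for some $M$. The same is then true of every finite sum $\ell_0+\sum_i|\ell_i|^{p_i}$ with affine $\ell_i$ and $p_i>1$.

## 3. SET INTERSECTION THEOREMS

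Let $\{S_k\}$ be a nested sequence of nonempty closed sets. A sequence $\{x_k\}$ is *asymptotic with direction $d$* if $x_k\in S_k$ for all $k$, $\|x_k\|\to\infty$, and $x_k/\|x_k\|\to d$. We will use the following principle of Bertsekas and Tseng ([BeT04], Prop. 2.1 and the remark after it).

**(R)** If $x_k-d\in S_k$ for all large $k$ whenever $\{x_k\}$ is asymptotic with direction $d$, then $\cap_kS_k\ne\emptyset$.

We also give a short name to the sets whose asymptotic directions are, in their terminology, retractive local horizon directions.

**Definition 3.1:** A nonempty closed set $X$ is *admissible* if, whenever $x_k\in X$, $\|x_k\|\to\infty$, and $x_k/\|x_k\|\to d$, the following hold:

(1) For each $\overline\alpha>0$ and all large $k$, we have $x_k-\alpha d\in X$ for all $\alpha\in(0,\overline\alpha]$.

(2) For each $x\in X$, we have $x+\alpha d\in X$ for all large $\alpha$.

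Nonempty polyhedra are admissible, and so are products of a nonempty compact set and a subspace. A nonempty intersection of two admissible sets is admissible.

**Proposition 3.1:** Let $\mathcal G$ be a closed class on $\Re^n$, with $n\ge2$. The following are equivalent. In (ii)-(iv), $X$ is an arbitrary admissible set, $g_1,\dots,g_r$ are arbitrary members of $\mathcal G$, and

$$C=\{x\in X\mid g_j(x)\le0,\ j=1,\dots,r\}.$$

(i) $\mathcal G$ is concave or balanced.

(ii) If all the sets $S_k=\{x\in X\mid g_j(x)\le1/k,\ j=1,\dots,r\}$ are nonempty, then $C=\cap_kS_k$ is nonempty.

(iii) For every $f\in\mathcal G$ and every matrix $A$, the function $p(u)=\inf\{f(x)\mid x\in C,\ Ax=u\}$ has a closed epigraph.

(iv) For every matrix $A$, the set $AC$ is closed.

**Proof:** (i)⇒(ii). This implication follows the arguments of [BeT04].

Suppose first that $\mathcal G$ is concave, and let $\{x_k\}$ be asymptotic with direction $d$. Put $z_k=x_k-d$, so that $z_k\in X$ for large $k$. Let $g$ be any of the $g_j$. If $g(y+d)\ge g(y)$ for all $y$, then $g(z_k)\le g(x_k)\le1/k$. Otherwise, choose $y$ with $g(y+d)<g(y)$, and let $t_k=\|z_k-y\|$ and $d_k=(z_k-y)/t_k$. Then $t_k\to\infty$ and $d_k\to d$. By concavity, for large $k$,

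$$g(z_k)\le g(y)+t_k\big(g(y+d_k)-g(y)\big),$$

and the right side tends to $-\infty$. Thus $z_k\in S_k$ for large $k$, and (R) applies.

Now suppose that $\mathcal G$ is balanced. We use induction on $r$, the case $r=0$ being trivial. The direction $d$ of any asymptotic sequence is a direction of recession of every $g_j$. If all the $g_j$ are constant along all such directions, then (R) applies. Otherwise, by Prop. 2.3, there are such a direction $d$ and an index, say $r$, with $g_r(x+\alpha d)\to-\infty$ for all $x$. By the induction hypothesis, some $x\in X$ satisfies $g_j(x)\le0$ for all $j<r$. Then $x+\alpha d\in C$ for large $\alpha$.

(ii)⇒(iii). Let $p(u_k)\le w_k$ and $(u_k,w_k)\to(u,w)$. Apply (ii) to the functions $g_j$, the function $f-w$, and the components of $\pm(Ax-u)$. We obtain an $x\in C$ with $Ax=u$ and $f(x)\le w$.

(iii)⇒(iv). Take $f=0$.

(iv)⇒(i). Suppose that (i) fails. By Props. 2.2(a) and 2.3, either $\mathcal G$ contains all quadratics, or $\mathcal G^1$ contains a positive function $\psi$ with infimum zero. Accordingly, one of the sets

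$$\{x\mid-x_2\le0,\ 1-x_1x_2\le0\},\qquad\{x\mid\psi(x_1)-x_2\le0\} \tag{3.1}$$

has the form $C$ with $X=\Re^n$. The projection of either set on the $x_2$-axis is $(0,\infty)$, which is not closed. **Q.E.D.**

### Absence of a Duality Gap

Let $f^*$ be the optimal value of problem (1.1), and let

$$q^*=\sup_{\mu\ge0}\ \inf_x\Big\{f(x)+\sum_{j=1}^r\mu_jg_j(x)\Big\}$$

be the dual optimal value. We say that the problem has *no duality gap* if $f^*=q^*$, or if $f^*=\infty$ and $q^*=-\infty$. The second possibility must be allowed even for linear programs.

**Proposition 3.2:** Let $\mathcal F$ and $\mathcal G$ be closed classes on $\Re^n$, with $n\ge2$. No problem (1.1) with $f\in\mathcal F$ and $g_j\in\mathcal G$ has a duality gap if and only if $\mathcal F$ is convex and $\mathcal G$ is balanced.

**Proof:** For necessity, Props. 2.2(a) and 2.3 supply the following problems.

- If $\mathcal F$ is not convex, minimize $-x_1^2$ subject to $-1\le x_1\le1$. Here $f^*=-1$ and $q^*=-\infty$.
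- If $\mathcal G$ is not convex, minimize $x_1$ subject to $-x_1\le0$ and $1-x_1^2\le0$. Here $f^*=1$ and $q^*=0$.
- If $\mathcal G$ is convex but not balanced, minimize $0$ subject to $\psi(x_1)\le0$. Here $f^*=\infty$ and $q^*=0$.

For sufficiency, we use an argument of the type introduced by Rockafellar [Roc71] for faithfully convex programs. Unless $f^*=\infty$ and $q^*=-\infty$, we have

$$q^*=\lim_{\epsilon\downarrow0}\ \inf\{f(x)\mid g_j(x)\le\epsilon,\ j=1,\dots,r\}$$

([Roc70], Cor. 30.2.3). If the problem is infeasible, this limit is $\infty$ by Prop. 3.1(ii). So assume that it is feasible, and let $g_j(x_k)\le\epsilon_k$ for all $j$, where $\epsilon_k\downarrow0$. It suffices to show that $f^*\le\liminf_kf(x_k)$.

Let $I$ be the set of indices $j$ such that $g_j$ vanishes on the whole feasible set. By averaging, choose a feasible $\overline x$ with $g_j(\overline x)<0$ for all $j\notin I$. Let

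$$L=\{x\mid g_j(x)\le0,\ j\in I\}.$$

For $x\in L$, the points of the segment $[\overline x,x]$ near $\overline x$ are feasible. Each $g_j$ with $j\in I$ vanishes at these points and, being balanced, vanishes on the line through $\overline x$ and $x$. Hence $L=\overline x+V$ for a subspace $V$, and these $g_j$ are constant along $V$.

Within $\overline x+V^\perp$, the closed convex sets $\{x\mid g_j(x)\le\epsilon_k,\ j\in I\}$ decrease to $\{\overline x\}$, so their diameters tend to zero. Therefore $x_k=y_k+z_k$, with $y_k\in L$ and $z_k\to0$.

Fix $\theta\in(0,1)$, and let $\overline x_k=\overline x-(1-\theta)z_k/\theta$, so that $\overline x_k\to\overline x$. The point

$$(1-\theta)x_k+\theta\overline x_k=(1-\theta)y_k+\theta\overline x$$

lies in $L$. By convexity, it also satisfies the remaining constraints for large $k$. Thus

$$f^*\le(1-\theta)\liminf_kf(x_k)+\theta f(\overline x),$$

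and we let $\theta\downarrow0$. **Q.E.D.**

## 4. EXISTENCE OF OPTIMAL SOLUTIONS

We begin with the test problems on which the necessity proofs rest.

**Example 4.1 (Problems without Optimal Solutions)**

Define

$$u(x)=x_1^2-x_3,\qquad v(x)=x_2^2-x_3-1,\qquad w(x)=x_2-x_1.$$

These functions have no common zero. At the points $(k,\sqrt{k^2+1},k^2)$, however, we have $u=v=0$ and $w\downarrow0$. The set $\{u\le0,\ v\le0\}$ was used for a related counterexample in [BeK02]. Each of the following problems has optimal value $0$ and no optimal solution.

(P1) Minimize $\psi(x_1)$, where $\psi$ is positive with infimum zero.

(P2) Minimize $u^2+v^2+w^2$. This cost is $x_1^4+x_2^4$ plus a cubic.

(P3) For $\sigma\in\{-1,1\}$, minimize $w-\sigma u-\sigma v$ subject to $\sigma u\le0$, $\sigma v\le0$, and $-w\le0$. On the feasible set, the cost is a sum of three nonnegative terms.

(P4) Minimize the cubic $x_2x_3^2-2x_1x_3+1+x_2$ over the admissible set $\{x\mid x_1^2\le x_2\le1\}$. On this set, the cost is at least $(x_1x_3-1)^2+x_2$, which is positive. At $(1/k,1/k^2,k)$ it equals $1/k^2$.

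### Linear Constraints

The next proposition supplies the sufficiency of condition (III). For cubics it is the theorem of [ABS82] and [Kla19]. The Hessian of a cubic is positive semidefinite on a convex set, a fact used by Ahmadi and Zhang [AhZ22] to study local minima. Our proof needs only a one-dimensional version of this fact.

We use the following classical result (Boas and Widder [BoW40]). If $\phi$ is continuous on an open interval and has nonpositive fourth differences, then $\phi$ is twice continuously differentiable and $\phi''$ is concave.

**Proposition 4.1:** Let $P$ be a nonempty polyhedron, and let $f:P\mapsto\Re$ be continuous, with $\Delta_h^4f(x)\le0$ whenever $x$ and $x+4h$ belong to $P$. Then either $f$ attains its minimum over $P$, or $f$ tends to $-\infty$ along a half-line in $P$.

**Proof:** On a half-line, the second derivative of $f$ is concave, so it eventually has constant sign, and $f$ is eventually monotone. We may therefore assume that $f$ is bounded below on each half-line in $P$, and must show that the minimum is attained. By splitting $P$ along the coordinate hyperplanes and changing signs, we may also assume that $P$ lies in the nonnegative orthant.

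We first show that $f$ has a quadratic lower bound. Write $P=Q+N$, where $Q$ is a polytope and $N$ is the recession cone of $P$. Let $B$ bound $|f|$ on the points of $P$ within distance $2$ of $Q$. For $y\in Q$ and nonzero $z\in N$, let

$$m=\lceil\|z\|\rceil,\qquad a_i=f(y+iz/m),\quad i=0,1,\dots$$

The third differences of $\{a_i\}$ are nonincreasing. If one of them were negative, we would have $a_i\to-\infty$. So they are all nonnegative, and

$$f(y+z)=a_m\ge a_0+m(a_1-a_0)+\binom m2(a_2-2a_1+a_0)\ge-B(1+2m^2).$$

Hence $f(x)\ge-c(1+\|x\|^2)$ on $P$ for some constant $c$.

We now use induction on the dimension of $P$, dimension zero being trivial. Since $P$ contains no line, its relative boundary is a nonempty finite union of polyhedra of lower dimension. So $f$ attains a minimum value $\beta$ there. If $f\ge\beta$ on $P$, we are done. Otherwise, fix $\overline x\in P$ with $f(\overline x)<\beta$. This point lies in the relative interior of $P$.

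By the lower bound, the function

$$f_k(x)=f(x)+\frac1k(x_1+\cdots+x_n)^3$$

is coercive on $P$, and it has the same fourth differences as $f$. Let $y_k$ minimize $f_k$ over $P$. Since $f(y_k)\le f_k(y_k)\le f_k(x)$ for all $x\in P$, we have $f(y_k)\to\inf_Pf$. In particular, $y_k$ is a relative interior point for large $k$. If $\{y_k\}$ has a limit point, that point minimizes $f$. So assume, to obtain a contradiction, that $T_k=\|y_k-\overline x\|\to\infty$. After passing to a subsequence, $d_k=(y_k-\overline x)/T_k$ converges to some $d\in N$.

The function $\phi_k(t)=f_k(\overline x+td_k)$ is defined on an open interval containing $[0,T_k]$, and is minimized at $T_k$. Thus $\phi_k'(T_k)=0$ and $\phi_k''(T_k)\ge0$. Because $\phi_k''$ is concave, the set of $t\in[0,T_k]$ with $\phi_k''(t)\ge0$ is an interval $[\tau_k,T_k]$. It follows that $\phi_k$ is concave on $[0,\tau_k]$ and nonincreasing on $[\tau_k,T_k]$.

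Let $\phi(t)=f(\overline x+td)$, so that $\phi_k(t)\to\phi(t)$ for each $t\ge0$. Along a further subsequence, $\tau_k$ has a finite or infinite limit. Hence

$$\phi\text{ is eventually nonincreasing, or }\phi\text{ is concave on }[0,\infty). \tag{4.1}$$

The full domain of $\phi$ is an interval $[-s,\infty)$, where $s>0$ and $\overline x-sd$ is a relative boundary point of $P$. The concave function $\phi''$ is nondecreasing on $(-s,\infty)$, since otherwise it would tend to $-\infty$ and $\phi$ would be unbounded below. If $\phi''$ were positive somewhere, $\phi$ would be eventually strictly convex and increasing, contrary to (4.1). So $\phi$ is concave on $[-s,\infty)$. Being bounded below, it is nondecreasing. This gives

$$\beta\le\phi(-s)\le\phi(0)=f(\overline x)<\beta,$$

a contradiction. **Q.E.D.**

The hypothesis holds, for example, for a cubic plus a nonnegative combination of terms $-e^{\ell}$ and $-|\ell|^p$, where $\ell$ is affine and $p\ge3$. If $\ell\ge0$ on $P$, terms $\log(1+\ell)$ and $\ell^p$ with $0<p\le1$ or $2\le p\le3$ may be added as well.

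We can now settle the linearly constrained case. For a closed class, attainment without constraints already implies the alternative known from linear and quadratic programming [Eav71].

**Proposition 4.2:** For a closed class $\mathcal F$ on $\Re^n$, with $n\ge3$, the following are equivalent:

(i) Every $f\in\mathcal F$ that is bounded below on $\Re^n$ attains its minimum.

(ii) On every nonempty polyhedron $P$, every $f\in\mathcal F$ either attains its minimum or tends to $-\infty$ along a half-line in $P$.

(iii) $\mathcal F$ is concave, or $\mathcal F$ is balanced, or all members of $\mathcal F$ have nonpositive fourth differences.

**Proof:** Clearly (ii) implies (i).

Assume (i), and suppose that $\mathcal F$ is not concave. If $\mathcal F$ is convex, it is balanced, by Prop. 2.3 and problem (P1). Otherwise it contains all quadratics, by Prop. 2.2(a). If some member then had a positive fourth difference, $\mathcal F$ would contain the cost of (P2), by Prop. 2.2(c). This proves (iii).

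Assume (iii), and suppose that $f$ tends to $-\infty$ along no half-line in $P$. If $f$ is concave, it is nondecreasing along each such half-line. Writing $P=Q+N$ as before, we see that a minimizer over $Q$ is a minimizer over $P$. If $f$ is balanced, it is constant along each direction of recession that it shares with $P$. For a convex function on a polyhedron, this implies attainment ([Roc70], Th. 27.3). The remaining case is Prop. 4.1. **Q.E.D.**

### The Classification

**Definition 4.1:** A pair $(\mathcal F,\mathcal G)$ of closed classes is *solvable* if every problem (1.1) with $r\ge0$, $f\in\mathcal F$, $g_1,\dots,g_r\in\mathcal G$, and finite optimal value has an optimal solution. The pair is *solvable over admissible sets* if this remains true when a constraint $x\in X$ is added, for any admissible set $X$.

**Proposition 4.3: (Classification of Existence Theorems)** A pair $(\mathcal F,\mathcal G)$ of closed classes on $\Re^n$, with $n\ge3$, is solvable if and only if one of the following holds:

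(I) $\mathcal F$ and $\mathcal G$ are concave.

(II) $\mathcal F$ and $\mathcal G$ are balanced.

(III) $\mathcal G$ is affine, and all members of $\mathcal F$ have nonpositive fourth differences.

**Proof:** Under (I) or (II), both classes lie in one closed class that is concave or balanced. If the optimal value $f^*$ is finite, Prop. 3.1(ii), applied to $f-f^*,g_1,\dots,g_r$, yields an optimal solution. Under (III), the feasible set is a polyhedron, and Prop. 4.1 applies.

Conversely, let the pair be solvable. If $\mathcal G$ were neither concave nor balanced, one of the sets (3.1) would be a feasible set. The affine cost $x_2$ does not attain its infimum on either of them. This leaves three cases.

(1) *$\mathcal G$ is affine.* Taking $r=0$, we see that Prop. 4.2(i) holds. An affine class is both concave and balanced, so Prop. 4.2(iii) gives (I), (II), or (III).

(2) *$\mathcal G$ is concave and not affine.* Then $\mathcal G$ is not convex, so it contains $-u$ and $-v$, by Prop. 2.2(a). If $\mathcal F$ were not concave, it would contain $w+u+v$, and (P3) with $\sigma=-1$ would contradict solvability. Thus (I) holds.

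(3) *$\mathcal G$ is balanced and not affine.* Then $\mathcal G$ is not concave, so it contains $u$ and $v$. If $\mathcal F$ were not convex, it would contain $w-u-v$, and (P3) with $\sigma=1$ would contradict solvability. So $\mathcal F$ is convex. By Prop. 2.3 and (P1), it is balanced. Thus (II) holds. **Q.E.D.**

The test problems have at most two nonlinear constraints. The classification is therefore unchanged if the number of nonlinear constraints is limited to any fixed $m\ge2$.

We next allow abstract constraints. Bertsekas and Tseng proved that a quadratic that is bounded below on an admissible set attains its minimum there ([BeT04], Prop. 4.5; for sums of a compact set and a polyhedral cone, see Kummer [Kum77]). Together with their results on concave and bidirectionally flat functions, this exhausts the possibilities for closed classes.

**Proposition 4.4: (Classification over Admissible Sets)** A pair $(\mathcal F,\mathcal G)$ of closed classes on $\Re^n$, with $n\ge3$, is solvable over admissible sets if and only if one of the following holds:

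(1) All members of both classes are concave.

(2) All members of both classes are convex and bidirectionally flat.

(3) $\mathcal G$ is affine, and $\mathcal F$ is the class of all quadratics.

**Proof:** By Prop. 2.3, condition (2) is equivalent to (II). Sufficiency of (1) and (2) follows from Prop. 3.1(ii), as in the preceding proof. Under (3), a nonempty feasible set is the intersection of an admissible set and a polyhedron. It is therefore admissible, and the result just quoted applies.

Conversely, suppose that the pair is solvable over admissible sets, and that (1) and (2) fail. By Prop. 4.3, $\mathcal G$ is affine. Then $\mathcal F$ is not concave, because (1) fails. Nor is it convex, since it would then be balanced by Prop. 2.3 and (P1), and (2) would hold. So $\mathcal F$ contains all quadratics. If it contained any other function, it would contain the cost of (P4), by Prop. 2.2(b). **Q.E.D.**

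Problem (P4) has one convex quadratic constraint and one linear constraint. Hence the last step of this proof also shows that, for $n\ge3$, the quadratic costs in the theorems of [LuZ99] and [LLP26] cannot be replaced by any strictly larger closed class.

We end by showing that a finite classification depends on closure under limits.

**Example 4.2 (Cones That Are Not Closed)**

Let $n\ge2$, and choose a sign $\sigma_N\in\{-1,1\}$ for each even $N\ge4$. Let $\mathcal F_\sigma$ consist of all finite sums

$$f=\ell_0+\sum_{i=1}^m\sigma_{N_i}\ell_i^{N_i},$$

where the $\ell_i$ are affine and the $N_i\ge4$ are even. This set has properties (1) and (2) of Definition 2.1. We claim that if such an $f$ is bounded below on a nonempty polyhedron $P$, it attains its minimum there.

Assign the exponent $1$ to $\ell_0$. Take a minimizing sequence $\{x_k\}$, and let $M_k$ be the largest absolute value of a term of $f(x_k)$. If $\{M_k\}$ has a bounded subsequence, the claim follows because the image of $P$ under $(\ell_0,\dots,\ell_m)$ is closed.

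Otherwise $M_k\to\infty$, while $f(x_k)$ stays bounded. Along a subsequence, some fixed term is then at most $-cM_k$, with $c>0$. Let $\ell$ be its affine function and $N$ its exponent, and put $t_k=|\ell(x_k)|$, so that $t_k\to\infty$. At $x_k$, the $\ell_i$ with exponent $N$ are $O(t_k)$, and those with larger exponents are $o(t_k)$.

Let $L$ be the affine map that lists the $\ell_i$ with exponents at least $N$. A limit point of $L(x_k)/t_k$ is a direction of recession of $L(P)$. Since $P$ is polyhedral, it is the image, under the linear part of $L$, of a direction of recession $d$ of $P$. Along $d$, the terms with exponents above $N$ are constant, and $\ell$ is not. If $N=1$, then $\ell$ decreases along $d$, and if $N\ge4$, then $\sigma_N=-1$. In both cases $f(x+td)$ is a polynomial in $t$ of degree $N$ with negative leading coefficient. This contradicts boundedness below, and proves the claim.

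Now suppose that two sign sequences differ at $N$. A convex cone that contains both corresponding sets contains all polynomials of degree at most $N$. It therefore contains $(x_1x_2-1)^2+x_1^2$, which does not attain its infimum. Thus there is a continuum of affinely invariant cones with the attainment property on polyhedra, no two of which lie in a common cone with that property.
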